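\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nl}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dis}{Dis}

\title{Sharp Learning Rate Thresholds for Consensus\\ in Nonconvex Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex analyses of consensus-based distributed SGD (CDSGD) keep the agents together by taking the learning rate $\alpha$ below the spectral gap $1-\lambda_2$ of the network. We determine how large $\alpha$ can be when the agents share an objective and train towards a manifold of local minimizers. On every network, consensus persists for all polynomially long times if $\alpha^3K$ is polynomially smaller than $1-\lambda_2$, where $K$ counts the returns of the network's random walk in time $1/\alpha$. The resulting thresholds, $(1-\lambda_2)^{2/5}$ on rings and $(1-\lambda_2)^{1/3}$ on tori, have optimal exponents. If the manifold is an orbit of a symmetry of the model, the spectral gap disappears. On a torus of dimension at least two with $N$ agents, the learning rate $N^{-\beta}$ then keeps all agents within $\alpha^{1-o(1)}$ of one another, for every $\beta>0$. On a ring the threshold is $N^{-1/2}$. The results hold for the unmodified discrete-time algorithm with state-dependent, non-Gaussian gradient noise.
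\end{abstract}

\section{Introduction}
In CDSGD, each agent of a fixed network averages its model with those of its neighbors and takes a stochastic gradient step. Jiang, Balu, Hegde and Sarkar~\cite{jiang} proposed it for deep learning with a common objective. They bounded the disagreement between agents by a multiple of $\alpha/(1-\lambda_2)$, and they left the relation between learning rate and consensus as an open direction. The question matters because, without a server, consensus is what makes the network produce a single model.

Their bound asks for $\alpha\ll N^{-2}$ on a ring and $\alpha\ll N^{-1}$ on a planar grid. Such a condition is natural for arbitrary smooth losses, since negative curvature amplifies disagreement at rate $\alpha$ while mixing removes it at rate $1-\lambda_2$. A long training run, however, spends its time near minimizers. In deep learning these are not isolated: overparameterization and symmetry produce curved manifolds of them. Along such a manifold the loss exerts no restoring force, and arbitrarily close to it the Hessian can have negative eigenvalues. It is therefore unclear whether distant agents stay together or wander to different minimizers, whose average may be a poor model.

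\begin{table}[ht]
\centering
\caption{Learning rates below which consensus is guaranteed, up to factors $N^{o(1)}$}\label{tab}
\begin{tabular}{lccc}
\toprule
Network & Gap condition & Any manifold (Thm.~\ref{thm1}) & Symmetry orbit (Thm.~\ref{thm2})\\
\midrule
Ring & $N^{-2}$ & $N^{-4/5}$ & $N^{-1/2}$\\
Planar torus & $N^{-1}$ & $N^{-1/3}$ & $N^{-o(1)}$\\
Torus of dimension $\nu\ge3$ & $N^{-2/\nu}$ & $N^{-2/(3\nu)}$ & $N^{-o(1)}$\\
\midrule
Edge weights bounded below & $1-\lambda_2$ & $(1-\lambda_2)^{2/5}$ & \\
Arbitrary & $1-\lambda_2$ & $(1-\lambda_2)^{1/2}$ & \\
\bottomrule
\end{tabular}

\smallskip
{\small The six new exponents in the first three rows cannot be improved (Theorem~\ref{thm3}).}
\end{table}

\textbf{Contribution}: We answer this question for every learning rate that is polynomially small in the size of the network; see Table~\ref{tab}. First, on every network we bound the disagreement by a fluctuation term plus a noise-induced drift term. Second, on tori we show that the drift term vanishes, to all orders in $\alpha$, when the manifold is an orbit of a compact symmetry group. A planar network of $\alpha^{-D}$ agents then stays in consensus for any fixed $D$, whereas the gap condition allows $\alpha^{-1}$ agents. Third, we prove that both thresholds have optimal exponents. As a consequence, the averaged model reaches the noise floor of centralized SGD on networks polynomially larger than the gap condition permits.

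\textbf{Related work}: The bound $\alpha/(1-\lambda_2)$ goes back to~\cite{yuan}. Later nonconvex analyses refine the consensus error~\cite{lian,koloskova,kong}, most recently in terms of the whole spectrum of the mixing matrix~\cite{takezawa}. To our knowledge, none gives small disagreement over long times when $\alpha\gg1-\lambda_2$. The gap-free theory of Vogels, Hendrikx and Jaggi~\cite{vogels} is for convex objectives. Our fluctuation term is the one known for linear noisy averaging~\cite{xiao,bamieh}.

Noise-induced drift along a manifold of minimizers was analyzed in~\cite{katz,li}, and the bias of decentralized training towards flat minima in~\cite{zhu,wang}. The closest precedent for Theorem~\ref{thm1} is the rule of Gu et al.~\cite{gu}, which synchronizes a fixed number of Local SGD workers every $\alpha^{-2}$ steps. It corresponds to the last row of Table~\ref{tab}. Our proof borrows from the theory of harmonic maps the use of a squared distance to absorb quadratic gradient terms~\cite{hkw}.

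Theorem~\ref{thm2} is a dynamic relative of results on ordering in spin systems with a continuous symmetry~\cite{mw,fss,bflls}. Those results concern explicit Gibbs measures, which CDSGD does not have in general. Our induction over Taylor degree and scale is in the spirit of renormalization methods for stochastic PDEs~\cite{kupiainen,duch}. Removing the drift along a group orbit by a moving frame is a classical idea~\cite{krupa}.

Section~\ref{sec:form} gives the assumptions, and Section~\ref{sec:alg} the algorithm and basic tools. Section~\ref{sec:main} states the results, which Section~\ref{sec:top} evaluates on specific networks. Section~\ref{sec:conc} discusses their limits. All proofs are in the supplementary Section~\ref{sec:supp}.

\section{Formulation}\label{sec:form}
There are $N$ agents with a common objective $f:\R^d\to\R$. A configuration is a tuple $x=(x^1,\dots,x^N)$ of models, and $c\one$ is the constant configuration with value $c$. We write
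\[
|x|=\max_j\|x^j\|,\qquad \Dis(x)=\max_{j,l}\|x^j-x^l\|,\qquad \bar x=\frac1N\sum_jx^j .
\]
Maps on $\R^d$ act on configurations agent by agent, and $N\times N$ matrices act on the agent index.

\begin{assumption}\label{a1}
a) $f$ is $C^\infty$. b) $\M\subset\R^d$ is a compact smooth submanifold without boundary, on which $f$ equals a constant $f_*$ and $\nabla f=0$. c) For $p\in\M$, the Hessian $H_p=\nabla^2f(p)$ is positive semidefinite with kernel $T_p\M$. d) The initial configuration satisfies $|x_0-c_0\one|\le\alpha$, where $c_0$ is a fixed point whose gradient flow approaches $\M$.
\end{assumption}

The point $c_0$ need not be close to $\M$. We write $P_p$ for the orthogonal projection onto $T_p\M$, and $\pr$ for the nearest-point projection onto $\M$. The latter is smooth near $\M$, with derivative $P_p$ at $p$.

\begin{assumption}\label{a2}
The interaction matrix $\Pi=(\pi_{jl})$ is symmetric and stochastic, with $\pi_{jj}\ge1/2$ and second largest eigenvalue $\lambda_2<1$.
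\end{assumption}

\begin{assumption}\label{a3}
At iteration $k$, agent $j$ uses the stochastic gradient $g_j(\cdot,z_k^j)$. The samples $z_k^j$ are independent, $\E g_j(x,z_k^j)=\nabla f(x)$, and $g_j$ is bounded on bounded sets, uniformly in $j$ and $z$.
\end{assumption}

The last assumption is used only for the symmetric case.

\begin{assumption}\label{a4}
a) All agents use the same oracle $g$ and identically distributed samples. Every $x$-derivative of $g$ is bounded on bounded sets, uniformly in $z$. b) There is a compact group $\mathsf G\subset O(d)$ such that $f(Qx)=f(x)$, and $g(Qx,z)$ has the law of $Qg(x,z)$, for all $Q\in\mathsf G$ and all $x$. c) $\M$ is an orbit of $\mathsf G$.
\end{assumption}

Part b) holds whenever every sample loss is invariant. An example is a model with weight decay that uses two matrices only through $X_1^\top X_2$, as in a factorized layer or an attention head. Its symmetry is $(X_1,X_2)\mapsto(QX_1,QX_2)$. Part c) is the generic situation, since invariant functions whose critical set consists of nondegenerate orbits are dense~\cite{wasserman}.

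\begin{defn}\label{d1}
Let $\tau=1/(1-\lambda_2)$ and $K(t)=\max_j\sum_{0\le r\le t}(\Pi^{2r})_{jj}$. Define
\[
\sigma_0=\alpha\sqrt{K(1/\alpha)},\qquad \sigma=\alpha\sqrt{K(\tau)},\qquad
\Delta=\alpha\tau\sigma_0^2=\frac{\alpha^3K(1/\alpha)}{1-\lambda_2}.
\]
\end{defn}

\begin{defn}
The \emph{torus} of dimension $\nu$ has agents $\mathbb Z_n^\nu$ and a fixed weight in $(0,1/(4\nu)]$ on each nearest-neighbor edge. The \emph{ring} is the case $\nu=1$. Put $\chi=1/4$ for the ring and $\chi=0$ for $\nu\ge2$.
\end{defn}

Fix any $D\ge4$. We let $\alpha\to0$, uniformly over networks with
\begin{equation}\label{regime}
N\le\alpha^{-D}\qquad\text{and}\qquad \alpha\ge1-\lambda_2 .
\end{equation}
The second inequality selects the regime not covered by the gap condition. Constants $c,C>0$ may depend on $f$, $c_0$, the oracle bounds, the type of torus and fixed exponents, but not on $\alpha$ or $N$. Since $(\Pi^{2r})_{jj}$ is nonincreasing in $r$, we have $K(t')\le C(t'/t)K(t)$ for $t'\ge t\ge1$. Hence $\alpha\le\sigma_0\le\sqrt{2\alpha}$ and $\sigma_0^2\le\sigma^2\le C\Delta$.

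\begin{defn}[following \cite{eky}]
An event holds \emph{with high probability} if, for every $A$, it fails with probability at most $\alpha^A$ once $\alpha$ is small. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\eta>0$ the norm of $X$ is at most $\alpha^{-\eta}Y$ with high probability. A quantity is \emph{negligible} if it is $O(\alpha^A)$ for every $A$.
\end{defn}

Such bounds are always uniform over the indices involved. They survive union bounds over polynomially many events. They also survive taking expectations, provided $Y$ is deterministic and $X/Y$ is surely bounded by a power of $1/\alpha$.

\section{The Algorithm}\label{sec:alg}
\subsection{Consensus distributed SGD}
We study the iteration of~\cite{jiang} with a fixed step size:
\begin{equation}\label{cdsgd}
x_{k+1}^j=\sum_l\pi_{jl}x_k^l-\alpha g_j(x_k^j,z_k^j),
\qquad\text{that is,}\qquad
x_{k+1}=\Pi x_k-\alpha\nabla f(x_k)-\alpha\xi_k .
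\end{equation}
Here $\xi=g-\nabla f$ is the gradient noise.

\subsection{Tools for consensus analysis}
As observed in~\cite{jiang}, \eqref{cdsgd} is SGD on the Lyapunov function $V(x)=\sum_jf(x^j)+\frac1{2\alpha}\|x\|_{I-\Pi}^2$. At $p\one$ with $p\in\M$, the slowest tangential disagreement mode of $V$ has curvature $1/(\alpha\tau)$. This can be far smaller than the negative curvature that the noise exposes, so we do not argue through convexity of $V$. We expand the dynamics around points of $\M$.

Put $A_p=\Pi-\alpha H_p$ and $\Nl_p(u)=\nabla f(p+u)-H_pu=O(\|u\|^2)$. Then $u_k=x_k-p\one$ satisfies
\begin{equation}\label{duhamel}
u_k=A_p^ku_0-\alpha\sum_{r<k}A_p^{k-1-r}\big(\Nl_p(u_r)+\xi_r\big).
\end{equation}
For small $\alpha$, the $d\times d$ blocks of $A_p^k$ satisfy $\|(A_p^k)_{jl}\|\le(\Pi^k)_{jl}$. The map $A_p$ acts as $\Pi$ on tangent components and contracts normal components by $1-c\alpha$. Set
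\[
L=\log(1/\alpha),\qquad t_0=\lceil L^2/\alpha\rceil,\qquad W=\Pi^{t_0}.
\]
We call $t_0$ consecutive iterations a \emph{stage}. The difference $A_p^{t_0}-WP_p$ is negligible.

\begin{lem}\label{lem1}
Let $Y_r$ be martingale differences and $w_r$ deterministic weights, with $Y_r\prec w_r$ and $\|Y_r\|\le\alpha^{-C}w_r$ surely. Then $\sum_rY_r\prec(\sum_rw_r^2)^{1/2}$. In particular, if the differences are indexed by iterations $k<t$ and agents $l$, with weights $\rho(\Pi^{t-1-k})_{jl}$, their sum is $O_\prec(\rho\sqrt{K(t)})$.
\end{lem}

\begin{lem}\label{lem2}
Let $c_{k+1}=c_k-\alpha\nabla f(c_k)$. Under Assumptions~\ref{a1}--\ref{a3}, $\dist(c_k,\M)\le Ce^{-c\alpha k}$. For any initial configuration with $|x_0-c_0\one|\le\rho$, where $\sigma_0\le\rho\le\alpha^c$,
\[
\max_{k\le t_0}|x_k-c_k\one|\prec\rho .
\]
The same statements hold uniformly for $c_0$ in a fixed small neighborhood of $\M$.
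\end{lem}

The next lemma says that a stage acts on the projected models as linear averaging plus noise. Its error depends only on the local spread of the models.

\begin{lem}\label{lem3}
Let $p\in\M$ and $|x-p\one|\le\rho$, with $\sigma_0\le\rho\le\alpha^c$. Put $y^l=\pr(x^l)-p$, $\delta^l=\dist(x^l,\M)$ and
\[
v^j=\sum_lW_{jl}\|y^l\|^2-\|(Wy)^j\|^2,\qquad E^j=v^j+\sum_lW_{jl}(\delta^l)^2 .
\]
After one stage started at $x$, the new values satisfy
\[
y'^j=(Wy)^j+\mu^j+O_\prec(E^j+\sigma_0^2),\qquad \delta'^j\prec\sigma_0+E^j .
\]
Here $\mu^j=\alpha\sum_{k<t_0}\sum_lG_k^{jl}\xi_k^l$, for matrices that depend only on $x$ and obey $\|G_k^{jl}\|\le(\Pi^{t_0-1-k})_{jl}$.
\end{lem}

\section{Main Results}\label{sec:main}
Throughout, \eqref{regime} holds and $\gamma\in(0,1)$ is fixed.

\begin{thm}[Consensus on every network]\label{thm1}
Under Assumptions~\ref{a1}--\ref{a3}, if $\Delta\le\alpha^\gamma$, then
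\[
\max_{k\le\alpha^{-D}}\Dis(x_k)\ \prec\ \sigma+\Delta\ =\ \alpha\sqrt{K(\tau)}+\frac{\alpha^3K(1/\alpha)}{1-\lambda_2}.
\]
For $t_0\le k\le\alpha^{-D}$, the same bound holds for the distance of every agent to $\M$.
\end{thm}

The first term would be present even for a constant loss. The second is the noise-induced drift along $\M$, of speed $\alpha\sigma_0^2$, accumulated over the relaxation time $\tau$. Symmetry removes it.

\begin{thm}[Consensus on a symmetry orbit]\label{thm2}
Let the network be a torus of any dimension $\nu\ge1$. Under Assumptions~\ref{a1}--\ref{a4}, if $\sigma\le\alpha^\gamma$, then
\[
\max_{k\le\alpha^{-D}}\Dis(x_k)\ \prec\ \sigma\ \prec\
\begin{cases}\alpha\sqrt N,&\nu=1,\\ \alpha,&\nu\ge2.\end{cases}
\]
For $t_0\le k\le\alpha^{-D}$, the same bound holds for the distance of every agent to $\M$. When $\nu\ge2$, the hypothesis on $\sigma$ holds automatically.
\end{thm}

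\begin{rem}
In Theorem~\ref{thm2} the ratio $\alpha/(1-\lambda_2)$ may be an arbitrarily large power of $1/\alpha$. The models need not stay near one minimizer. They may diffuse and drift around the whole orbit, but they do so together.
\end{rem}

\begin{thm}[The thresholds are sharp]\label{thm3}
\leavevmode
\begin{enumerate}
\item[a)] There is a fixed loss on $\R^2$ with a fixed oracle, satisfying Assumptions~\ref{a1}, \ref{a3} and~\ref{a4}a), such that the following holds on every torus with $\Delta\ge\alpha^{-\gamma}$. From a suitable configuration within $\alpha^D$ of consensus on $\M$, with high probability $\Dis(x_k)>1/2$ for some $k\le\alpha^{-4}$.
\item[b)] Let Assumptions~\ref{a1}--\ref{a4} hold on a ring with $\alpha\ge N^{-1/2}$, and suppose $\E\|P_p\xi(p,z)\|^2>0$ on $\M$. For every $\eta\in(0,1)$ and all small $\alpha$, there is $k\le\alpha^{-4}$ with $\E\Dis(x_k)^2\ge\alpha^\eta$.
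\end{enumerate}
\end{thm}

Part a) also shows that Theorem~\ref{thm2} is false without symmetry.

\begin{cor}[The averaged model]\label{cor}
Let $\delta_*=\sigma+\Delta$ in the setting of Theorem~\ref{thm1}, or $\delta_*=\sigma$ in that of Theorem~\ref{thm2}. Then
\[
\max_{2t_0\le k\le\alpha^{-D}}\big(f(\bar x_k)-f_*\big)\prec\frac\alpha N+\delta_*^4 .
\]
\end{cor}

\section{Effect of Network Size and Topology}\label{sec:top}
On any network $K(t)\le t+1$, so $\Delta\le2\alpha^2/(1-\lambda_2)$. If the nonzero weights are bounded below, the standard bounds $(\Pi^r)_{jj}\le N^{-1}+C(r+1)^{-1/2}$ and $\tau\le CN^2$ hold~\cite{lyons,lp}. They give $\Delta\le C\alpha^{5/2}/(1-\lambda_2)$. These are the last two rows of Table~\ref{tab}.

On a torus $\tau\asymp n^2$. For $2\le t\le\tau$, the quantity $K(t)$ has order $\sqrt t$, $\log t$ or $1$ according as $\nu=1$, $\nu=2$ or $\nu\ge3$. Up to logarithms,
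\[
\sigma_0=\alpha^{1-\chi},\qquad \sigma=\alpha n^{2\chi},\qquad \Delta=\alpha^{3-2\chi}n^2,
\]
which gives the first three rows.

The term $\alpha/N$ in Corollary~\ref{cor} is the order of the noise floor of centralized SGD that pools all $N$ gradients. On a planar torus in the symmetric case, the averaged model attains this floor, up to a factor $\alpha^{-o(1)}$, for as many as $\alpha^{-3}$ agents. It does so after $2t_0$ iterations and for all polynomial times afterwards.

\section{Conclusion and Future Work}\label{sec:conc}
Near a manifold of minimizers, the learning rate that consensus can tolerate is set by noise-induced drift. On tori with a symmetric model it is set by linear fluctuations alone. Both thresholds lie far above the spectral gap.

The results have limits. They assume a common objective, bounded noise and a nearly common initialization, and their constants depend on the loss. They determine exponents, and they cover polynomial time horizons rather than the stationary law. We have not proved consensus at a learning rate entirely independent of $N$, which equilibrium results~\cite{fss} suggest may hold for $\nu\ge3$. Extending Theorem~\ref{thm2} beyond tori, and treating agents with different objectives, also remain open.

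\section{Supplementary Materials}\label{sec:supp}
In every proof, the iterates stay in a fixed ball with high probability. We may therefore multiply $f$ and $\xi$ by a radial cutoff equal to one on that ball. This preserves the assumptions and makes all the local bounds in them global.

\subsection{Proofs of the lemmas}
\begin{proof}[Proof of Lemma~\ref{lem1}]
Fix $q\ge2$ and $\eta>0$. For small $\alpha$, the hypotheses give $\|Y_r\|_{L^q}\le2\alpha^{-\eta}w_r$. The inequalities of Burkholder and Minkowski give $\|\sum Y_r\|_{L^q}\le C_q(\sum\|Y_r\|_{L^q}^2)^{1/2}$. Now apply Markov's inequality with $q$ large. For the last statement, reveal the samples one agent at a time and use $\sum_l(\Pi^r)_{jl}^2=(\Pi^{2r})_{jj}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
Euler's method follows the gradient flow over bounded times, so $c_k$ enters any fixed neighborhood of $\M$ within $C/\alpha$ iterations. There, write $c_k=p+w$ with $p=\pr(c_k)$. If the neighborhood is small,
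\[
\dist(c_{k+1},\M)\le\|(I-\alpha H_p)w\|+C\alpha\|w\|^2\le(1-c\alpha)\|w\| .
\]
This proves the first claim, and it implies $\nabla^2f(c_k)\succeq-Ce^{-c\alpha k}I$. The blocks of $\Pi-\alpha\nabla^2f(c_k)$ thus have norms at most $(1+C\alpha e^{-c\alpha k})\pi_{jl}$. A product of $r$ consecutive such maps has blocks of norm at most $C(\Pi^r)_{jl}$.

Apply variation of constants to $e_k=x_k-c_k\one$. By Lemma~\ref{lem1}, for $k\le t_0$,
\[
|e_k|\le C\rho+O_\prec(\sigma_0)+CL^2\max_{r<k}|e_r|^2 .
\]
For every small $\eta>0$, induction on $k$ gives $|e_k|\le\alpha^{-\eta}\rho$ with high probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3}]
Fix $j$ and expand around the local base point $q=\pr(p+(Wy)^j)$. Let $u_k=x_k-q\one$, and let $m_k$ be the noise sum in \eqref{duhamel}, with $q$ in place of $p$. Lemmas~\ref{lem1} and~\ref{lem2} give $m_k\prec\sigma_0$ and $u_k\prec\rho$. Define
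\[
\mathcal E_k=\sum_l(\Pi^{t_0-k})_{jl}\|u_k^l\|^2 .
\]
The number $v^j$ is the variance of $y$ under row $j$ of $W$. Hence $p+(Wy)^j$ is within $\sqrt{v^j}$ of $\M$, and $\mathcal E_0\le CE^j$.

Take norms in \eqref{duhamel}, square, and average with row $j$ of $\Pi^{t_0-k}$. By Jensen's inequality and the entrywise bound $\Pi^r\le2\Pi^{r+1}$,
\[
\mathcal E_k\le3\mathcal E_0+3|m_k|^2+CL^4\max_r|u_r|^2\,\max_r\mathcal E_r .
\]
The last term can be absorbed, so $\max_k\mathcal E_k\prec E^j+\sigma_0^2$. Returning to \eqref{duhamel},
\[
x'^j=q+P_q(Wu_0)^j+m_{t_0}^j+O_\prec(E^j+\sigma_0^2).
\]

The vector $p+(Wy)^j-q=\sum_lW_{jl}(\pr(x^l)-q)$ is normal at $q$. The normal component of $\pr(x^l)-q$ is $O(\|x^l-q\|^2)$, so this vector is $O(E^j)$. Also, $x^l-\pr(x^l)$ is normal at $\pr(x^l)$, so its image under $P_q$ is $O(\|x^l-q\|^2)$. Therefore $P_q(Wu_0)^j=O(E^j)$, and
\[
x'^j=q+m_{t_0}^j+O_\prec(E^j+\sigma_0^2),\qquad q=p+(Wy)^j+O(E^j).
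\]
Both claims follow from $\pr(q+w)=q+P_qw+O(\|w\|^2)$, with $\mu^j=P_qm_{t_0}^j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
Let $\Lambda$ be the least power of two with $\Lambda t_0\ge L^2\tau$, and call $\Lambda$ stages an \emph{epoch}. Then $\Lambda t_0\le3L^2\tau$ and $\Lambda\sigma_0^2\le3\Delta$. Moreover, $W^\Lambda$ differs negligibly from exact averaging.

Fix $\eta\in(0,\gamma/8)$ and put $\rho=\alpha^{-\eta}(\sigma+\Delta)$. Since $\sigma+\Delta\le C\alpha^{\gamma/2}$, we have $\rho\le\alpha^c$ and $\rho^2\le\sigma+\Delta$. We prove the following statement.

\begin{quote}
$(\ast)$ If an epoch starts within $\rho$ of $p\one$ for some $p\in\M$, then with high probability each of its stages starts within $C\rho$ of a constant configuration on $\M$, and the epoch ends within $\rho$ of one.
\end{quote}

This suffices. By Lemma~\ref{lem2}, the disagreement is $O_\prec(\sigma_0)$ up to iteration $t_0$, and the hypothesis of $(\ast)$ holds at $t_0$. The same lemma controls the iterations inside each later stage. We then take a union bound over the epochs and recall that $\eta$ is arbitrary.

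To prove $(\ast)$, let $y_i,\delta_i,v_i,E_i,\mu_i$ be the quantities of Lemma~\ref{lem3} for stage $i$. Let $i_*$ be the first stage that starts more than $3\rho$ from $p\one$. Set the noise terms to zero from stage $i_*$ on. Before that stage, $|y_i|\le C\rho$ and $E_i\le C\rho^2$. Fix an agent $a$ and $1\le m\le\Lambda$, and work on the event $m\le i_*$. Write
\[
\langle h\rangle_i=(W^{m-i}h)^a,\qquad S=\sum_{i<m}\langle E_i\rangle_{i+1}.
\]
In $\sum_i\langle\mu_i\rangle_{i+1}$, the coefficient of $\xi_k^l$ is predictable and has norm at most $\alpha(\Pi^{mt_0-1-k})_{al}$. Lemma~\ref{lem1} bounds this sum by $O_\prec(\sigma)$. For the same reason, $\sum_i\langle Wy_i\cdot\mu_i\rangle_{i+1}\prec\rho\sigma$. Iterating Lemma~\ref{lem3} gives
\begin{equation}\label{ym}
y_m^a=(W^my_0)^a+O_\prec(\sigma+\Delta+S).
\end{equation}

To bound $S$, square the relation in Lemma~\ref{lem3}. At each agent,
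\[
\|y_{i+1}\|^2=W\|y_i\|^2-v_i+2\,Wy_i\cdot\mu_i+O_\prec(\rho E_i+\sigma_0^2),
\qquad \delta_{i+1}^2\prec\sigma_0^2+\rho^2E_i .
\]
Apply $\langle\cdot\rangle_{i+1}$ and sum over $i$. The first relation telescopes, and we obtain
\[
\sum_{i<m}\langle v_i\rangle_{i+1}\prec\rho^2+\Delta+\rho S,\qquad
\sum_{i<m}\langle\delta_i^2\rangle_i\prec\rho^2+\Delta+\rho^2S .
\]
The two left sides add up to $S$. Since $\rho\le\alpha^c$, it follows that $S\prec\rho^2+\Delta$.

Now \eqref{ym} and Lemma~\ref{lem3} give $y_m=W^my_0+O_\prec(\sigma+\Delta)$ and $\delta_m\prec\sigma+\Delta$. Both errors are $o(\rho)$ with high probability. As $|y_0|\le2\rho$, the stopping time does not occur during the epoch. At $m=\Lambda$, the configuration $W^my_0$ is constant up to a negligible error. All agents are then within $o(\rho)$ of one point of $\M$, which proves $(\ast)$. \qed

\subsection{Proof of Theorem~\ref{thm2}}
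An epoch may now last for any power of $1/\alpha$, so errors of any fixed order cannot simply be summed over its stages. We show instead that the Taylor coefficients of the map describing an entire epoch are $O_\prec(1)$.

We use three standard estimates for the lazy walk on a torus. For $t\ge1$:
\begin{itemize}
\item[(H1)] the probability of moving farther than $L\sqrt t$ within $t$ steps is negligible;
\item[(H2)] $(\Pi^t)_{jl}\le C(t^{-\nu/2}+N^{-1})$;
\item[(H3)] first and second lattice differences of $\Pi^tu$ are at most $Ct^{-1/2}|u|$ and $Ct^{-1}|u|$.
\end{itemize}
The second bound in (H3) follows from the first by splitting $\Pi^t$ into two factors.

Fix $p\in\M$, and write $P=P_p$ and $B=A_p^{t_0}$. For now, let $\Lambda$ be any power of two such that
\begin{equation}\label{eps}
\Lambda t_0\le3L^2\tau\qquad\text{and}\qquad\varepsilon^2:=\alpha(\Lambda t_0)^\chi\le\alpha^c .
\end{equation}
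Fix a constant integer $\kappa_*\ge2$ with $\Lambda^2\varepsilon^{\kappa_*+1}\le\varepsilon^3$.

\subsubsection{Expansion of one stage}
Multiply the noise in \eqref{cdsgd} by $(s/\varepsilon)^2$, where $s$ is a real parameter. CDSGD is the case $s=\varepsilon$. We consider smooth random maps $F(u,s)$, where $u$ is the displacement of the configuration from the base point. They are composed by $(F\circ G)(u,s)=F(G(u,s),s)$.

Let $F_\kappa$ be the homogeneous part of degree $\kappa$ in $(u,s)$ of the Taylor expansion at the origin. Put $\hat F=\sum_{\kappa\le\kappa_*}F_\kappa$ and $\bar F=\E F$. The notation $F_\kappa\prec\rho$ means $F_\kappa(u,s)\prec\rho$, uniformly over deterministic $|u|,|s|\le1$. By polarization, the associated multilinear maps obey the same bound. By conditioning, they may be evaluated at random arguments independent of $F$.

\begin{lem}\label{lem4}
Let $F$ be the map of one stage, centered at any point of $\M$. For $\kappa\le\kappa_*$ we have $F_\kappa\prec1$ and $F_\kappa-\bar F_\kappa\prec\Lambda^{-\chi}$. For deterministic $|u|\le C\varepsilon$, we have $F(u,\varepsilon)-\hat F(u,\varepsilon)\prec\varepsilon^{\kappa_*+1}$.
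\end{lem}

\begin{proof}
Take the part of degree $\kappa$ in \eqref{duhamel}, with the rescaled noise. For $\kappa\ge2$, the right side involves only lower degrees of the $u_r$. All coefficients are therefore surely polynomially bounded. The sum containing $\Nl_p$ costs a factor $\alpha t_0\prec1$. The Taylor coefficients of $\xi$ are centered, so by Lemma~\ref{lem1} the noise sum costs a factor $\alpha t_0^\chi/\varepsilon^2=\Lambda^{-\chi}$. Induction on $\kappa$ gives the first bound.

Now subtract the deterministic solution with $s=0$. The same induction bounds every degree of the difference by $O_\prec(\Lambda^{-\chi})$. This gives the second bound.

Finally set $s=\varepsilon$. The truncated solution $\hat u_k$ is $O_\prec(\varepsilon)$, and so is $u_k$ by Lemma~\ref{lem2}. Moreover, $\hat u_k$ satisfies \eqref{duhamel} up to $O_\prec(\varepsilon^{\kappa_*+1})$, because the Taylor remainder of the noise term is still conditionally centered. Subtract the two equations and use Lemma~\ref{lem1}. We find that $\max_k|u_k-\hat u_k|\prec\varepsilon^h$ implies $\max_k|u_k-\hat u_k|\prec\varepsilon^{h+1}+\varepsilon^{\kappa_*+1}$. Iterate this from $h=1$.
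\end{proof}

\subsubsection{A moving frame}
The agents may drift together along the orbit, and we must remove that motion before expanding. Let $\mathsf H$ be the stabilizer of $p$. Let $\mathsf Z$ be the centralizer of $\mathsf H$ in $\mathsf G$, with Lie algebra $\mathfrak z$. Every point near $\M$ has the form $Q(p+w)$, with $Q\in\mathsf G$ and $w$ normal at $p$. For $S\in\mathsf Z$ define
\[
\varphi_S\big(Q(p+w)\big)=QS(p+w).
\]
The representation is unique up to $(Q,w)\mapsto(Qh,h^{-1}w)$ with $h\in\mathsf H$, so $\varphi_S$ is well defined. These maps form a group, commute with $\mathsf G$ and preserve the distance to $\M$. Their derivatives of each order are uniformly bounded, since $\mathsf Z$ is compact.

The derivative $D\varphi_S(p)$ sends $T_p\M$ onto $T_{Sp}\M$ and equals $S$ on the normal space. Since $H_{Sp}=SH_pS^{-1}$,
\begin{equation}\label{conj}
D\varphi_S(p)^{-1}A_{Sp}\,D\varphi_S(p)=A_p .
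\end{equation}
For $\omega\in\mathfrak z$, let $R_\omega=\varphi_{\exp\omega}$ near $\M$. Extend it to an equivariant diffeomorphism of $\R^d$ by multiplying $\omega$ by a cutoff function of the distance to $\M$.

A \emph{block} is a dyadic interval $I$ of the stages $\{0,\dots,\Lambda-1\}$. If $|I|>1$, its earlier and later halves are $I'$ and $I''$. Process the blocks in order of their end times, shorter blocks first. Maintain a deterministic frame $\varphi$, initially the identity, and define
\[
\Phi_I=\begin{cases}
R_{\omega_I(s)}\circ\varphi^{-1}\circ F^{(i)}\circ\varphi,&I=\{i\},\\
R_{\omega_I(s)}\circ\Phi_{I''}\circ\Phi_{I'},&|I|>1.
\end{cases}
\]
Here $F^{(i)}$ is the map of stage $i$. After processing $I$, replace $\varphi$ by $\varphi\circ R_{\omega_I(\varepsilon)}^{-1}$. Thus, at $s=\varepsilon$, the true iterate is always the current frame applied to the output of these maps. The frames do not depend on $s$. Near $\M$ each equals some $\varphi_S$, so their derivatives are bounded however large the total rotation is.

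We write $\Phi_I$ in coordinates centered at $p$. By \eqref{conj}, its part of degree one is $B^{|I|}u$. The mean $\bar\Phi_I$ commutes with translations of the torus and with the reflection $j\mapsto-j$. In the original coordinates it also commutes with $\mathsf G$.

We choose the polynomial $\omega_I(s)=\sum_{\kappa=2}^{\kappa_*}\omega_{I,\kappa}s^\kappa$ so that
\begin{equation}\label{norm}
P\bar\Phi_I(0,s)=O(s^{\kappa_*+1}).
\end{equation}
This can be done one degree at a time. By the symmetries just noted, the coefficient of $s^\kappa$ on the left is a constant configuration whose value is an $\mathsf H$-fixed tangent vector. Every such vector lies in $\mathfrak zp$, as one sees by averaging a generator over $\mathsf H$. The unknown $\omega_{I,\kappa}$ enters that coefficient only through the additive term $\omega_{I,\kappa}p$. We solve for it using a fixed linear right inverse.

Let $\iota(\theta)=\theta+O(\|\theta\|^2)$ parametrize $\M-p$ as a graph over $T_p\M$. Equivariance carries \eqref{norm} from $p$ to every point of the orbit. Hence
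\begin{equation}\label{ward}
\pr\big(p+\bar\Phi_I(\iota(\theta)\one,s)^j\big)=p+\iota(\theta)+O(s^{\kappa_*+1}).
\end{equation}
We use \eqref{norm} and \eqref{ward} only as exact identities between Taylor coefficients.

\subsubsection{Bounds that are uniform over scales}
\begin{proposition}\label{prop}
For every block $I$ and every $\kappa\le\kappa_*$,
\[
\omega_{I,\kappa}\prec1,\qquad \bar\Phi_{I,\kappa}\prec1,\qquad
\Phi_{I,\kappa}-\bar\Phi_{I,\kappa}\prec(|I|/\Lambda)^\chi .
\]
Moreover, $\Phi_{I,\kappa}$ is surely polynomially bounded and is \emph{local}: up to a negligible error, its value at $j$ depends only on the inputs and samples of agents within distance $r_I=CL\sqrt{|I|t_0}$ of $j$.
\end{proposition}

\begin{proof}
We use induction on $\kappa$, for all blocks at once. Degree one follows from \eqref{conj} and (H1), with $\omega_{I,1}=0$. Let $\kappa\ge2$. For blocks of one stage, the three displayed bounds follow from Lemma~\ref{lem4}, the chain rule and the choice of $\omega_I$.

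\emph{Step 1: the recursion.} For $|I|=2m$, the chain rule gives
\begin{equation}\label{rec}
\Phi_{I,\kappa}=B^m\Phi_{I',\kappa}+\Phi_{I'',\kappa}\circ B^m+\Gamma_I .
\end{equation}
Here $\Gamma_I$ is $s^\kappa(\omega_{I,\kappa}p)\one$ plus a bounded number of compositions of lower-degree coefficients of $\Phi_{I'}$, $\Phi_{I''}$ and $\omega_I$ with fixed bounded tensors. The two halves are independent, so these compositions are $O_\prec(1)$ by induction.

Set $u=0$ in \eqref{rec}, take expectations and apply $P$. By \eqref{norm}, $P\bar\Gamma_I(0,s)=0$. Hence $\omega_{I,\kappa}\prec1$. Next write each random factor of $\Gamma_I$ as its mean plus its fluctuation. The term containing only means is deterministic, and so
\begin{equation}\label{gam}
\Gamma_I\prec1,\qquad \Gamma_I-\bar\Gamma_I\prec(|I|/\Lambda)^\chi .
\end{equation}
Put $\Gamma_I=\Phi_{I,\kappa}$ when $|I|=1$. Unrolling \eqref{rec},
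\begin{equation}\label{unroll}
\Phi_{I,\kappa}(u,s)=\sum_{J\subseteq I}B^{e_J}\,\Gamma_J(B^{a_J}u,s),
\end{equation}
where $a_J$ and $e_J$ count the stages of $I$ before and after the block $J$. Both are multiples of $|J|$. There are $O(L)$ block sizes.

\emph{Step 2: locality.} The map $\Phi_I$ is a composition of polynomially many iterations and changes of frame. The nonlinear part of each acts agent by agent. By \eqref{conj}, the linear part of any stretch containing $t$ iterations has blocks of norm at most $C(\Pi^t)_{jl}$. The chain rule therefore writes $\Phi_{I,\kappa}$ as a sum of polynomially many terms. Each has a bounded number of polynomially bounded single-agent factors, joined by such linear maps. This gives the sure polynomial bound. Truncating each linear map at distance $L\sqrt{|I|t_0}$ gives locality, by (H1). By \eqref{rec}, $\Gamma_I$ is local too.

\emph{Step 3: fluctuations.} Subtract the mean in \eqref{unroll}, and consider the blocks $J$ of one size $m$. Their contributions are independent and centered, because their arguments are deterministic. The last block contributes $O_\prec((m/\Lambda)^\chi)$. For the others, $e_J=im$ with $i\ge1$, and we may replace $B^{e_J}$ by $\Pi^{imt_0}P$.

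Cut the torus into boxes with sides comparable to $\min(r_J,n)$. Divide the boxes into a bounded number of classes, so that distinct boxes of one class are more than $2r_J$ apart. Up to negligible errors, the boxes of one class contribute independently. Fix the output agent $j$, and let $w_{i,\square}$ be the mass that row $j$ of $\Pi^{imt_0}$ gives to the box $\square$. By (H2) and $imt_0\prec n^2$,
\[
\sum_\square w_{i,\square}^2\le\max_\square w_{i,\square}\prec i^{-\nu/2}.
\]
By Lemma~\ref{lem1} and \eqref{gam}, the total contribution of size $m$ is
\[
\prec\Big(\frac m\Lambda\Big)^\chi\Big(\sum_{1\le i\le|I|/m}i^{-\nu/2}\Big)^{1/2}
\prec\Big(\frac m\Lambda\Big)^\chi\Big(\frac{|I|}m\Big)^\chi=\Big(\frac{|I|}\Lambda\Big)^\chi .
\]
Summing over the sizes proves the fluctuation bound.

\emph{Step 4: the normal part of the mean.} The normal part of $B^e$ is negligible for $e\ge1$. Thus only the $O(L)$ blocks with $e_J=0$ contribute to the normal part of \eqref{unroll}. Each contributes $O_\prec(1)$.

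\emph{Step 5: the tangential part of the mean.} For $\theta\in T_p\M$, let $\psi_I(\theta,s)$ be the common value at all agents of $P\bar\Phi_{I,\kappa}(\theta\one,s)$. Take the part of degree $\kappa$ in \eqref{ward}. Since $D\pr(p)=P$, it expresses $\psi_I$ through lower degrees of $\bar\Phi_I$ and the fixed coefficients of $\pr$ and $\iota$. Hence $\psi_I\prec1$. Define
\[
U_I(u,s)^j=P\bar\Phi_{I,\kappa}(u,s)^j-\psi_I(Pu^j,s).
\]
This map vanishes on the tangential constants $u=\theta\one$. Put $\Theta_I=U_I$ if $|I|=1$, and
\[
\Theta_I=U_I-B^mU_{I'}-U_{I''}\circ B^m\qquad\text{if }|I|=2m .
\]
By \eqref{rec}, \eqref{gam} and the bound on $\psi$, we have $\Theta_I\prec1$. The map $\Theta_I$ is deterministic and local, and it commutes with translations and the reflection. It vanishes on tangential constants, because $B$ fixes them. We claim that, for $a\ge1$ and $|u|,|s|\le1$,
\begin{equation}\label{gain}
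\Theta_J(B^au,s)\prec|J|/a .
\end{equation}

Replace $B^au$ by $v=\Pi^{at_0}Pu$, at negligible cost, and put $h=r_J/\sqrt{at_0}$. If $h\ge1$, the claim follows from $\Theta_J\prec1$. Otherwise fix $j$. By locality, we may replace $v$ by $v^j\one+w$, where $w^{j+e}=v^{j+e}-v^j$ within distance $r_J$ of $j$ and $w=0$ elsewhere. By (H3),
\[
|w|\le Ch,\qquad \|w^{j+e}+w^{j-e}\|\le Ch^2 .
\]
Expand $\Theta_J^j$ around $v^j\one$. The constant term is zero. The linear term is invariant under reflection about $j$, so it depends only on the even part of $w$, and is $O_\prec(h^2)$. The remaining terms are $O_\prec(|w|^2)$. Since $h^2\prec|J|/a$, this proves \eqref{gain}.

Unrolling the definition of $\Theta_I$ as in \eqref{unroll} now gives
\[
U_I(u,s)=\sum_{J\subseteq I}B^{e_J}\Theta_J(B^{a_J}u,s)
\prec\sum_{J\subseteq I}\frac1{1+a_J/|J|}\le CL^2 .
\]
Thus $P\bar\Phi_{I,\kappa}\prec1$. The induction has a bounded number of steps, so the factors hidden by $\prec$ do not accumulate.
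\end{proof}

\subsubsection{From the expansion to the iterates}
We claim that, for every block and every deterministic $|u|\le\varepsilon$,
\begin{equation}\label{remainder}
\Phi_I(u,\varepsilon)=\hat\Phi_I(u,\varepsilon)+O_\prec(\varepsilon^3)=B^{|I|}u+O_\prec(\varepsilon^2).
\end{equation}
The second equality follows from Proposition~\ref{prop}. For the first, fix a small $\eta>0$ and a large $A$, and omit the argument $s=\varepsilon$. We show by induction on $h$ that, if $|I|=2^h$ and $|u|\le\big(2-\frac h{1+\log_2\Lambda}\big)\varepsilon$, then
\[
|\Phi_I(u)-\hat\Phi_I(u)|\le\zeta_h:=4^h\alpha^{-\eta}\varepsilon^{\kappa_*+1}
\]
except with probability $4^h\alpha^A$. Lemma~\ref{lem4} and Taylor's theorem for the frames give the case $h=0$.

For the inductive step, put $v=\Phi_{I'}(u)$ and $\hat v=\hat\Phi_{I'}(u)$. Then $|v-\hat v|\le\zeta_{h-1}$ and $|\hat v|\le|u|+O_\prec(\varepsilon^2)$. So $v$ lies in the domain for level $h-1$. Conditioning on the samples of $I'$, the inductive hypothesis and Proposition~\ref{prop} give
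\[
|\Phi_{I''}(v)-\hat\Phi_{I''}(v)|\le\zeta_{h-1},\qquad
|\hat\Phi_{I''}(v)-\hat\Phi_{I''}(\hat v)|\le(1+O_\prec(\varepsilon))\zeta_{h-1}.
\]
The map $R_{\omega_I(\varepsilon)}$ is $(1+o(1))$-Lipschitz. Also, $R_{\omega_I(\varepsilon)}(\hat\Phi_{I''}(\hat v))-\hat\Phi_I(u)\prec\varepsilon^{\kappa_*+1}$, since the two expressions agree through degree $\kappa_*$. The total error is at most $\zeta_h$. The failure probability is at most $(2\cdot4^{h-1}+1)\alpha^A$. This completes the induction, and $4^h\le\Lambda^2$ gives \eqref{remainder}.

To finish the proof of Theorem~\ref{thm2}, take $\Lambda$ as in the proof of Theorem~\ref{thm1}. Then $\varepsilon^2$ equals $\sigma$ up to powers of $L$, and \eqref{eps} holds. We verify $(\ast)$ with $\rho=\alpha^{-\eta}\varepsilon^2$, for any small $\eta>0$.

Each stage boundary in the epoch is reached by composing $O(L)$ block maps, according to its binary expansion. By \eqref{remainder}, the state in the moving frame stays within $\rho+O_\prec(\varepsilon^2)\le2\rho$ of $p\one$. At the end of the epoch it equals $p\one+B^\Lambda u+O_\prec(\varepsilon^2)$. Up to a negligible error, $B^\Lambda u$ is a tangential constant of size at most $\rho$. The final state is therefore within $O_\prec(\varepsilon^2+\rho^2)=o(\rho)$ of a constant configuration on $\M$. The frames preserve $\M$ and are uniformly Lipschitz near it, so $(\ast)$ holds for the true iterates. The theorem follows from $(\ast)$ as before. \qed

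\subsection{Proof of Theorem~\ref{thm3}}
\emph{Part a).} Let $\M$ be a smooth simple closed curve containing $[-2,2]\times\{0\}$. Near $\M$, let $f$ be $\dist(\cdot,\M)^2$ times a smooth positive function, chosen so that
\[
f(a,b)=\tfrac12(2-a^2)b^2\qquad\text{near }[-1,1]\times\{0\}.
\]
Let $g=\nabla f+(0,z)$, where $z$ is a uniform sign. Start from $b_0=0$, with $a_0^j=\alpha^D$ if $0\le j_1<n/2$ and $a_0^j=-\alpha^D$ otherwise. Consider the process
\[
a_{k+1}=\Pi a_k+\alpha b_k^2a_k,\qquad
b_{k+1}=\Pi b_k-\alpha\big(2-\min(a_k^2,1)\big)b_k-\alpha z_k .
\]
As long as $b$ stays small, it agrees with CDSGD up to and including the first time that $|a_k|>1/2$. Put
\[
\eta=\gamma/20,\qquad m=\lfloor\alpha^{-1+\eta}\rfloor,\qquad T=\lceil\alpha^{-3+2\chi-3\eta}\rceil .
\]
The hypothesis on $\Delta$ gives $n^2/T\ge\alpha^{-5\eta}$.

We first bound $b$ from above. Let $\phi_{k+1}=(\Pi-2\alpha I)\phi_k-\alpha z_k$ with $\phi_0=0$. By translation invariance and the spectral theorem,
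\[
\E(\phi_k^j)^2\le\alpha^2\sum_{r\ge0}(1-2\alpha)^{2r}(\Pi^{2r})_{jj}\le C\sigma_0^2 .
\]
Hence $\phi_k\prec\alpha^{1-\chi}$ by Lemma~\ref{lem1}. Also, $|b_{k+1}-\phi_{k+1}|\le(1-\alpha)|b_k-\phi_k|+\alpha|\phi_k|$. Therefore $\max_{k\le T}|b_k|\prec\alpha^{1-\chi}$.

Next we bound $b$ from below on average. For $k\ge m$,
\[
b_k=\Pi^mb_{k-m}-\alpha\sum_{r<m}\Pi^rz_{k-1-r}+O_\prec(\alpha^{1-\chi+\eta}).
\]
The error is $o(\alpha m^\chi)$ with high probability. At each agent, the noise sum is a symmetric sum of signs, independent of the past at time $k-m$, with variance at least $c\alpha^2m^{2\chi}$. By the Paley--Zygmund inequality, the first two terms together have absolute value at least $c\alpha m^\chi$, with conditional probability at least $c$. Average the indicators of these events with row $j$ of $\Pi^{T-1-k}$, and apply Azuma's inequality in each residue class of $k$ modulo $m$. Each class has at least $1/\alpha$ terms. So, with high probability, for every $j$,
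\begin{equation}\label{blow}
\sum_{k<T}\sum_l(\Pi^{T-1-k})_{jl}(b_k^l)^2\ge cT\alpha^2m^{2\chi}.
\end{equation}

Fix a realization with these properties. Let $X_r$ be the walk with kernel $\Pi$ started at $j$, let $\mathbf E_j$ be its expectation, and let $\pi_0$ be the diagonal entry of $\Pi$. Expanding the recursion for $a$ over paths gives
\[
a_k^j=\mathbf E_j\big[a_0^{X_k}Z_k\big],\qquad
Z_k=\prod_{r<k}\Big(1+\frac\alpha{\pi_0}\mathbf 1\{X_{r+1}=X_r\}\big(b_{k-1-r}^{X_r}\big)^2\Big).
\]
For $k\le T$, we have $1\le Z_k\le\exp(\alpha^{-4\eta})$. Let $j_+$ and $j_-$ lie in the middle of the positive and negative halves of the torus. A walk from either point leaves its half by time $T$ with probability at most $C\exp(-c\alpha^{-5\eta})$. Thus
\[
\pm a_k^{j_\pm}\ge\tfrac12\alpha^D\,\mathbf E_{j_\pm}Z_k>0\qquad\text{for all }k\le T.
\]
By Jensen's inequality and \eqref{blow}, $\log\mathbf E_{j_+}Z_T\ge cT\alpha^3m^{2\chi}\ge\alpha^{-2\eta}$. So $|a_k|$ exceeds $1/2$ for some $k\le T$. At the first such time both signs are present, and hence $\Dis(x_k)>1/2$.

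\medskip
\emph{Part b).} By Lemma~\ref{lem2}, with high probability $x_{t_0}=p\one+u$ with $p=\pr(c_{t_0})$ and $|u|\le\alpha^{2/3}$. Choose a power of two $\Lambda$ with $T:=\Lambda t_0\asymp\alpha^{-4+\eta}$. Then $T=o(N^2)$ and $\varepsilon^2\asymp\alpha^{\eta/4}$. So \eqref{eps} holds and $|u|\le\varepsilon^3$.

By \eqref{remainder} and Proposition~\ref{prop}, the displacement in the moving frame after $T$ more iterations is $\Phi_{I,2}(0,\varepsilon)+O_\prec(\varepsilon^3)$, where $I$ is the largest block. Up to a constant configuration, the tangential part of $\Phi_{I,2}(0,\varepsilon)$ is the linear response
\[
Y=-\alpha\sum_{k<T}\Pi^{T-1-k}P\,D\varphi_k(p)^{-1}\xi(\varphi_k(p)\one,z_{t_0+k}),
\]
where $\varphi_k$ is the frame in use at that iteration. These frames are deterministic, uniformly bi-Lipschitz, and respect the splitting into tangent and normal directions. The tangential noise variance is the same positive number at all points of $\M$. Using $(\Pi^{2r})_{jj}\ge c/\sqrt{r+1}$ on the ring,
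\[
\E\Big\|Y^j-\frac1N\sum_lY^l\Big\|^2\ge c\alpha^2\sum_{r<T}\Big((\Pi^{2r})_{jj}-\frac1N\Big)\ge c'\alpha^2\sqrt T=c'\varepsilon^4 .
\]
Since $Y$ is polynomially bounded, the exceptional event contributes negligibly. Hence $\E\Dis(x_{t_0+T})^2\ge c\varepsilon^4\ge\alpha^\eta$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Average \eqref{cdsgd} over the agents. The first-order terms in $x_r^j-\bar x_r$ cancel, so
\[
\bar x_{r+1}=\bar x_r-\alpha\nabla f(\bar x_r)+O_\prec(\alpha\delta_*^2)-\frac\alpha N\sum_j\xi_r^j .
\]
On the window $k-t_0\le r\le k$, compare $\bar x_r$ with gradient descent started from $\bar x_{k-t_0}$, which is close to $\M$. As in Lemma~\ref{lem2}, the products of the linearized maps are bounded and the quadratic term can be absorbed. Lemma~\ref{lem1} bounds the accumulated noise by $O_\prec(\sqrt{\alpha/N})$. The two sequences therefore differ by $O_\prec(\sqrt{\alpha/N}+\delta_*^2)$. Gradient descent ends at a negligible distance from $\M$, and $0\le f-f_*\le C\dist(\cdot,\M)^2$ near $\M$. The claim follows. \qed

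\end{document}
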